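# The Price of Knowing Whether to Search Again: Cache Size for Memory Routing in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory system can consult a small cache of its corpus to decide whether a second search is worthwhile. We ask how small that cache can be, over all encodings. Consider $m$ Gaussian candidates in dimension $d\gtrsim\ln m$, and a cue that has correlation $\rho$ with one of them or with none. We prove that a fixed nontrivial routing regret requires, and is achieved with,

$$\Psi=\min\{\rho^{-2\ln m/\ln(d+1)},\ \ln m\}$$

bits per candidate, up to a factor polylogarithmic in $\Psi$. The two terms meet near $d_*=m^{\ln(\rho^{-2})/\ln\ln m}$. Below that dimension the optimum is $\Theta(\ln m)$, so deciding whether to search takes as much space as an index that performs the search. Above it, a quantized centroid of tensor powers is nearly optimal. The same law holds for arbitrary corpora, with the inverse squared background similarity in place of the dimension. This nearly determines the space of cosine-similarity Bloom filters with constant two-sided error. The lower bound rests on a new theorem about Gaussian noise: smoothed distributions within relative entropy $b$ of the Gaussian can be detected by tests of description length $e^{\widetilde O(b)}d^{O(\ln b)}$. Hermite truncation gives $d^{O(b)}$.

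## 1 Introduction

Iterative retrieval pays off only when the updated query reaches a memory that the first query missed. A router that predicts this event needs information about memories it has not retrieved. Keeping all their embeddings is enough, but the router returns a single bit and might need far less.

RF-Mem (Zhang et al., 2026) chooses between one-shot Familiarity and iterative Recollection from its initial scores. Anonymous (2027) shows that even the complete score vector can miss the information that settles this choice. That paper also gives a family in which a cached centroid restores the optimal decision. The family has more dimensions than candidates, and its lower bound concerns individual Gram-entry probes. It leaves open what happens in lower dimension, with other aggregate observations, and in arbitrary corpora. We address all three by allowing any cache and charging for its length.

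**Contributions.** First, we determine the optimal cache size for Gaussian pools in every dimension $d\gtrsim\ln m$ (Theorem 1). The bounds match up to constants below a critical dimension, and up to a power of $\ln\ln m$ everywhere.

Second, we prove the theorem that drives the converse (Theorem 3). Any bounded test of a noisy Gaussian observation can be replaced, at small loss, by a member of a fixed small family. The proof rewrites the test as a deep circuit of noise operators whose leaves are nearly low-degree polynomials.

Third, we obtain the corresponding law for arbitrary corpora and queries (Theorem 4). Its upper bound needs no candidate pool and can ignore memories that were already retrieved.

## 2 Related Literature

Distance-sensitive Bloom filters (Kirsch & Mitzenmacher, 2006) decide whether a query is near some stored item. The space lower bounds of Goswami et al. (2017) and Biton et al. (2026) assume that there are no false negatives. Guo & Li (2026) give the exact two-sided tradeoff for noiseless queries, where constant error costs a constant number of bits per item.

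Logarithmic lower bounds are known for harder tasks. These include recovering all inner products (Alon & Klartag, 2017) and returning a near neighbor with polynomially small failure probability (Indyk & Wagner, 2018). Tuncel (2009) and Xu (2027) study the storage needed to identify the source of a noisy cue. Our lower bound applies to one yes-or-no query with any fixed advantage over guessing.

Aggregated recognition memories include familiarity networks (Bogacz & Brown, 2003) and memory vectors (Iscen et al., 2018). Higher powers of similarity raise associative capacity (Krotov & Hopfield, 2016). Our upper bounds combine known tools: hyperplane hashing (Charikar, 2002), signed aggregation of tensor powers (Valiant, 2015), and TensorSketch (Pham & Pagh, 2013; Avron et al., 2014). The main contribution is the converse.

Regularity lemmas for Gaussian polynomials (De & Servedio, 2014; Jones, 2026) are designed for fixed degree, whereas the degree here grows with the bit budget. Our proof uses proximal iteration (Rockafellar, 1976), Maurey's sampling method (Pisier, 1981), and hypercontractivity (Nelson, 1973). Replacing a test by a simpler one recalls Trevisan et al. (2009). Freezing the noise to simplify a test is inspired by Nisan & Wigderson (1994), and the unrolled circuit resembles a sparse sampling tree (Kearns et al., 2002).

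## 3 RF-Mem and the Cached Routing Problem

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Draw $Y_1,\dots,Y_m,Z\sim\gamma$, a uniform index $J\in[m]$, and a fair bit $W$, all independently. The *cue* is

$$X=\rho Y_J+\sqrt{1-\rho^2}\,Z\quad\text{if }W=1,\qquad X=Z\quad\text{if }W=0 .$$

An encoder maps $Y_1,\dots,Y_m$ to a word of a prefix-free binary code, called the *cache*. The router sees the cache and $X$, and chooses Familiarity (F) or Recollection (R). Both may use a shared random seed, and computation is unrestricted. If Recollection has extra cost $\Delta\in(0,1)$, the regret is

$$\mathrm{Reg}=\tfrac12\Delta\,\mathbb P(\mathrm R\mid W=0)+\tfrac12(1-\Delta)\,\mathbb P(\mathrm F\mid W=1).$$

Without a cache, the optimal regret is $g_c=\frac12\min\{\Delta,1-\Delta\}$. For $\varepsilon\in(0,g_c)$, let $b^\star(m,d)$ be the infimum of the expected cache length divided by $m$, subject to $\mathrm{Reg}\le\varepsilon$.

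To embed this problem in RF-Mem, use one beam, fan-out one, two rounds, and output cap three. Familiarity returns $\mathrm{Top}_3(q)$. Suppose all initial scores are positive and the top memory $z_0$ is unique. Then Recollection returns $\{z_0\}\cup\mathrm{Top}_2(q')$, where $q'\propto(1+\alpha)q+(1-\alpha)z_0$ and $\alpha\in[0,1)$ (Anonymous, 2027, Lemma 3). The loss is one for missing the relevant memory, plus $\Delta$ for Recollection.

**Proposition 1 (Realization in RF-Mem).** *Fix $\rho\in(0,1)$ and let $d\ge16\rho^{-2}\ln m$. There is a corpus in $\mathbb R^{d+2}$ with constant initial scores, in which candidate $j$ encodes $Y_j/|Y_j|$ and the top memory encodes $X/|X|$. Every router's excess risk over the full-geometry Bayes risk is $\mathrm{Reg}+o(1)$, uniformly as $m\to\infty$.*

The construction adapts the reusable pool of Anonymous (2027, Corollary 9). Our caches use only the directions of the vectors, so both sides of the next theorem transfer to RF-Mem.

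## 4 Cache Size in Every Dimension

Define

$$\kappa=\frac{\ln m}{\ln(d+1)},\qquad \Psi=\min\{\rho^{-2\kappa},\ \ln m\}.$$

**Theorem 1 (Optimal cache size).** *Fix $\rho,\Delta\in(0,1)$, $\varepsilon\in(0,g_c)$, and $\zeta>0$. There are $c,C,m_0>0$ such that, for all $m\ge m_0$ and $d\ge16\rho^{-2}\ln m$,*

$$\frac{c\,\Psi}{\ln^7(e\Psi)}\ \le\ b^\star(m,d)\ \le\ C\,\Psi .$$

*If $\rho^{-2\kappa}\ge(\ln m)^{1+\zeta}$, then also $b^\star(m,d)\ge c\ln m$.*

With $d_*=m^{\ln(\rho^{-2})/\ln\ln m}$ and $a$ fixed, the theorem gives the following regimes.

| Dimension | Optimal bits per candidate |
|---|---|
| $16\rho^{-2}\ln m\le d\le d_*^{\,a}$, with $a<1$ | $\Theta(\ln m)$ |
| $d=d_*^{\,a}$, with $a\ge1$ | $(\ln m)^{1/a+o(1)}$ |
| $d\ge m^{a}$, with $a>0$ | $\Theta(1)$ |

Naming the index $J$ takes $\Theta(\ln m)$ bits per candidate in all three rows. The upper bound is Proposition 2(i), and the lower bound follows from Fano's inequality and Lemma 1. Thus $d_*$ marks the point at which deciding becomes cheaper than searching.

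The converse bounds the information that the cache holds about one random candidate.

**Theorem 2 (Information needed for recognition).** *Fix $\rho,\delta\in(0,1)$ and $\zeta>0$, and take $W=1$. Let $M$ be a discrete randomized function of $Y_1,\dots,Y_m$. Suppose the law of $(M,X)$ is at total variation distance at least $\delta$ from $P_M\otimes\gamma$. Then, for all $d\ge1$ and $m\ge m_0$,*

$$I(M;Y_J)\ge c\,\Psi/\ln^7(e\Psi).$$

*If $\rho^{-2\kappa}\ge(\ln m)^{1+\zeta}$, then $I(M;Y_J)\ge c\ln m$. The constants $c,m_0$ depend only on $\rho,\delta,\zeta$, and are uniform for $\rho$ in compact subsets of $(0,1)$.*

## 5 A Small Family of Tests Suffices

Write $T_rh(x)=\mathbb E\,h(rx+\sqrt{1-r^2}\,Z)$ and $D(\nu)=\mathrm{KL}(\nu\,\|\,\gamma)$. The *value* of a bounded test $h$ against the noisy version of a law $\nu$ is

$$\mathcal V_\nu(h)=\mathbb E_\nu T_rh-\ln\mathbb E_\gamma e^{h}.$$

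**Theorem 3 (Replacement of tests).** *There are absolute constants $C_0,C_1$ with the following property. Let $r\in(0,1)$, $\lambda\ge2$, $R\ge1$, and let $k\ge1$ be an integer. Put*

$$w=1-r^2,\qquad \ell=\lceil C_0k\ln(k\lambda R/w)\rceil,\qquad Q=\lambda R\min\{\ell^3,\lambda^2w^{-10}\}.$$

*Call $(r,\lambda,R,k)$ admissible if $16e\lambda\ell^2r^{2k}\le1$. For admissible parameters and every $d$, there is a finite family $\mathcal F$ of measurable functions $\mathbb R^d\to[0,R]$ with*

$$\ln|\mathcal F|\le\Xi:=(d+1)^{k-1}e^{C_1(Q+\ell^3)} \tag{1}$$

*such that every measurable $h:\mathbb R^d\to[0,R]$ has a replacement $\hat h\in\mathcal F$ satisfying*

$$\mathcal V_\nu(\hat h)\ge\mathcal V_\nu(h)-\frac{2D(\nu)+4}{\lambda}\qquad\text{for every law }\nu. \tag{2}$$

In our application, $\nu$ is the law of a candidate given the cache. A test described by $o(m)$ bits cannot recognize $m$ independent candidates, so (1) limits the pool size.

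The difficulty is that a law with $D(\nu)=b$ can live on a set of Gaussian measure $e^{-b}$. Hermite truncation controls $T_rh$ on such sets at degree of order $b$. That route yields only $b\gtrsim\kappa$. Theorem 3 needs degree of order $\ln b$.

The proof has three steps.

1. Replace $h$ by the minimizer of a convex functional. The value barely drops, and the minimizer satisfies an identity in which $h$ appears only behind two noise operators.
2. Repeat about $\ell$ times, unroll the identities, and replace each noise average by a fixed sample. Each level contracts the argument by $r^2$ and multiplies errors by at most $16\lambda\ell^2$.
3. At depth $\ell$, approximate each leaf by a polynomial of degree below $k$. The error decays like $r^{2k\ell}$, and admissibility says that this decay beats the amplification.

## 6 Arbitrary Corpora

Let $z_1,\dots,z_n$ be any unit vectors. The router receives a unit vector $x$, such as the updated query, together with a set $\mathcal S$ of retrieved indices and their embeddings. It must distinguish

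$$\max_{j\notin\mathcal S}|\langle x,z_j\rangle|\ge\rho\qquad\text{from}\qquad\max_{j\notin\mathcal S}|\langle x,z_j\rangle|\le\mu .$$

For every corpus and every such query, its error probability over the shared seed must be at most $\varepsilon$. Let $b^{\rm wc}(n,\rho,\mu)$ be the least worst-case number of cache bits per memory that suffices in all dimensions.

**Proposition 2 (Two caches).** *Let $0<\mu<\rho\le1$ and $0<\varepsilon<1/2$. With absolute implied constants:*

*(i) $O((\rho-\mu)^{-2}\ln(n/\varepsilon))$ bits per memory suffice to estimate all $n$ inner products within $(\rho-\mu)/3$, with failure probability at most $\varepsilon$.*

*(ii) If $n(\mu/\rho)^{2k}\le10^{-4}$ for an integer $k$, then $O(\rho^{-2k}\ln(1/\varepsilon))$ bits per memory suffice to route. The query time is $O\big((kd+|\mathcal S|d+kN\ln N)\ln(1/\varepsilon)\big)$, where $N=n(2/\rho)^{2k}$.*

**Theorem 4 (Worst-case cache size).** *Fix $\varepsilon\in(0,1/2)$ and let $n$ be sufficiently large.*

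*(i) Fix $\rho\in(0,1)$ and $\zeta>0$. For $0<\mu\le\rho/2$, put $\kappa=\ln n/\ln\mu^{-2}$ and $\Psi=\min\{\rho^{-2\kappa},\ln n\}$. Then, uniformly in $\mu$,*

$$c\,\Psi/\ln^7(e\Psi)\le b^{\rm wc}(n,\rho,\mu)\le C\,\Psi .$$

*If $\rho^{-2\kappa}\ge(\ln n)^{1+\zeta}$, then also $b^{\rm wc}\ge c\ln n$.*

*(ii) Uniformly for $n^{-1/(4\ln\ln n)}\le\rho\le1/4$,*

$$b^{\rm wc}(n,\rho,\rho/2)=\Theta(\rho^{-2}\ln n).$$

*The lower bounds hold even when $\mathcal S$ is empty.*

Part (ii) shows that the Johnson–Lindenstrauss rate is necessary for a single decision at constant error. In part (i), when $\rho^{-2\kappa}\le\ln n$ and $|\mathcal S|$ is bounded, the tensor cache answers in time $(n+d)\operatorname{polylog}n$. An exhaustive second search takes time $nd$.

## 7 Discussion

The geometry missing from a score-only router can be supplied by few bits when irrelevant memories are very nearly orthogonal to the updated query. Each additional factor $\mu^{-2}$ in corpus size multiplies the cost per memory by roughly $\rho^{-2}$. Once that cost reaches $\ln n$, the router needs about as much space as a search index.

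Three limitations remain. The bounds differ by a polylogarithmic factor in $\Psi$ before saturation, and the leading constants are undetermined. The arbitrary-corpus results require a similarity gap. Finally, the converse concerns storage, so it neither bounds query time nor predicts behavior on a particular deployed corpus.

## References

N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

Anonymous. When familiarity is not enough: Geometry and regret in dual-process memory routing. Submission to *ICLR*, 2027.

H. Avron, H. Nguyen, and D. Woodruff. Subspace embeddings for the polynomial kernel. *NeurIPS*, 2014.

D. D. Biton, S. Hahiashvili, N. Keren, G. Einziger, and R. Friedman. CapCover filter: Semantic approximate membership queries over embeddings. arXiv:2611.20132, 2026.

R. Bogacz and M. W. Brown. Comparison of computational models of familiarity discrimination in the perirhinal cortex. *Hippocampus*, 2003.

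S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen. Distance sensitive Bloom filters without false negatives. *SODA*, 2017.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. *ICML*, 2026.

P. Indyk and T. Wagner. Approximate nearest neighbors in limited space. *COLT*, 2018.

A. Iscen, T. Furon, V. Gripon, M. Rabbat, and H. Jégou. Memory vectors for similarity search in high-dimensional spaces. *IEEE Transactions on Big Data*, 2018.

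C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

A. Kirsch and M. Mitzenmacher. Distance-sensitive Bloom filters. *ALENEX*, 2006.

D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.

N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1976.

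L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

E. Tuncel. Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Transactions on Information Theory*, 2009.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2027.

Y. Zhang et al. Evoking user memory: Personalizing LLM via recollection-familiarity adaptive retrieval. *ICLR*, 2026.

## A Supplementary Statements

We use the following classical facts (Nelson, 1973; Gross, 1975; Boucheron et al., 2013). Information is measured in nats. The letters $c,C$ denote constants that may change between lines.

**(F1) Entropy duality.** $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$. In particular,

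$$\nu(E)\le\frac{D(\nu)+\ln2}{\ln(1/\gamma(E))},\qquad |\mathbb E_\nu x|\le\sqrt{2D(\nu)} .$$

**(F2) Concentration.** If $G$ is $\sigma$-Lipschitz, then $\ln\mathbb E_\gamma e^{t(G-\mathbb EG)}\le t^2\sigma^2/2$. For a fixed unit vector $u$ and a uniform unit vector $v$, we have $\mathbb P(\langle u,v\rangle\ge t)\le e^{-dt^2/2}$ for $t\ge0$.

**(F3) Gaussian noise.** $T_s$ is self-adjoint on $L^2(\gamma)$ and multiplies Hermite degree $j$ by $s^j$. For $q\ge2$ and $s\le q^{-1/2}$, we have $\|T_sf\|_q\le\|f\|_2$. If $T_s\nu$ denotes the law of $sY+\sqrt{1-s^2}Z$ with $Y\sim\nu$, then $D(T_s\nu)\le s^2D(\nu)$.

**(F4) Averages.** For i.i.d. $U_t$ and $p\ge2$, symmetrization and Khintchine's inequality give

$$\Big\|\frac1N\sum_{t\le N}U_t-\mathbb EU_1\Big\|_p\le2\sqrt{p/N}\,\|U_1\|_p .$$

## B Lemmas

**Lemma 1 (Short descriptions).** *If $S$ is a discrete randomized function of $Y_1,\dots,Y_m$, then $I(S,J;Y_J)\le H(S)/m$.*

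*Proof.* Since $J$ is independent of $Y_J$, the left side equals $m^{-1}\sum_jI(S;Y_j)$. Independence of the $Y_j$ bounds the sum by $I(S;Y_1,\dots,Y_m)\le H(S)$. □

**Lemma 2 (Cosines).** *Let $0<t\le1$. Except with probability $2/m+96/(t^2d)$, both of the following hold. Every candidate independent of $X$ has absolute cosine below $2\sqrt{(\ln m)/d}$ with $X$. If $W=1$, the cosine of $X$ and $Y_J$ is within $t$ of $\rho$.*

*Proof.* The first claim follows from (F2) and a union bound. Each of $\langle X,Y_J\rangle/d$, $|X|^2/d$, and $|Y_J|^2/d$ has variance at most $2/d$. By Chebyshev's inequality, all three are within $t/4$ of their means except with probability $96/(t^2d)$. This implies the second claim. □

In Lemmas 3–5, write $T=T_r$ and $w=1-r^2$, and let $\operatorname{clip}$ denote projection onto $[0,R]$.

**Lemma 3 (One proximal step).** *For measurable $h:\mathbb R^d\to[0,R]$ and $\lambda\ge1$, there are $h':\mathbb R^d\to[0,R]$ and a constant $|a|\le2\lambda R$ such that, everywhere,*

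$$h'=\operatorname{clip}\big(a+\ln Te^{\lambda T(h-h')}\big). \tag{3}$$

*Moreover, $h'$ is $2\sqrt{\lambda R/w}$-Lipschitz, and $\mathcal V_\nu(h')\ge\mathcal V_\nu(h)-D(\nu)/\lambda$ for every $\nu$.*

*Proof.* Consider

$$\mathcal J(\psi)=\ln\mathbb E_\gamma e^\psi+\lambda^{-1}\ln\mathbb E_\gamma e^{\lambda T(h-\psi)} .$$

This functional is convex and continuous on the closed, bounded, convex set $\{0\le\psi\le R\}\subset L^2(\gamma)$. It therefore has a minimizer $h'$.

Put $u=\lambda T(h-h')$ and $a=\ln\mathbb Ee^{h'}-\ln\mathbb Ee^u$. Then $|u|\le\lambda R$ and $|a|\le2\lambda R$. The gradient of $\mathcal J$ at $h'$ is

$$e^{h'}/\mathbb Ee^{h'}-Te^u/\mathbb Ee^u,$$

which has the sign of $h'-a-\ln Te^u$. By minimality, it is almost everywhere nonnegative on $\{h'<R\}$ and nonpositive on $\{h'>0\}$. This gives (3) almost everywhere. Changing $h'$ on a null set does not change $Th'$, so we may take (3) to hold everywhere.

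By (F1) and $\mathcal J(h')\le\mathcal J(h)$,

$$\mathbb E_\nu T(h-h')\le\frac{D(\nu)+\ln\mathbb Ee^u}{\lambda}\le\frac{D(\nu)}\lambda+\ln\mathbb Ee^h-\ln\mathbb Ee^{h'} .$$

This is the value bound.

Finally, $\nabla\ln Te^u(x)$ equals $r/\sqrt w$ times the mean of the law proportional to $e^{u(rx+\sqrt w\xi)}\gamma(d\xi)$. That law has relative entropy at most $2\lambda R$. By (F1), its mean has norm at most $2\sqrt{\lambda R}$. □

**Lemma 4 (Sampling an exponential average).** *Let $\xi$ be random, and let $G_\xi:\mathbb R^d\to[-A,A]$ be jointly measurable and $\sigma$-Lipschitz. Let $p\ge2$, $0<\tau\le1$, $B>0$, and*

$$N\ge16p\,\tau^{-2}\exp\big(\min\{4p\sigma^2,8A\}+2B/p\big).$$

*There are $\xi_1,\dots,\xi_N$ and $a_1,\dots,a_N\in[-2A,2A]$ such that*

$$\Big|\ln\mathbb E_\xi e^{G_\xi(x)}-\ln\frac1N\sum_te^{a_t+G_{\xi_t}(x)}\Big|\le\tau$$

*outside a set of $\gamma$-measure at most $e^{-B}$.*

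*Proof.* Put $\bar G_\xi=\mathbb E_\gamma G_\xi$, and let $\pi$ be the law of $\xi$ tilted by $e^{\bar G_\xi}$. Define $U_\xi=e^{G_\xi-\bar G_\xi}$ and $\bar U=\mathbb E_\pi U_\xi$.

Take norms under $\pi\otimes\gamma$. By (F2) and Jensen's inequality, both $\|U\|_{2p}$ and $\|1/\bar U\|_{2p}$ are at most $e^{p\sigma^2}$. Also $U/\bar U\le e^{4A}$ pointwise. Hence

$$\|U/\bar U\|_p^2\le\exp\min\{4p\sigma^2,8A\}.$$

Draw the $\xi_t$ independently from $\pi$. Apply (F4) for each $x$, integrate over $x$, and use Markov's inequality. The average of $U_{\xi_t}(x)/\bar U(x)$ is then within $\tau/2$ of one, except with probability $e^{-B}$.

Fix a sample whose exceptional set has measure at most $e^{-B}$. Take logarithms and set $a_t=\ln\mathbb E_\xi e^{\bar G_\xi}-\bar G_{\xi_t}$. □

A finite set of functions is a *$(\tau,B)$-net* for a class if every $g$ in the class has a representative $\hat g$ with $\gamma\{|g-\hat g|>\tau\}\le e^{-B}$.

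**Lemma 5 (Polynomial leaves).** *Let $q\ge2$, $0<\tau\le1\le R$, and $s>0$. Suppose $2eR\,(rs\sqrt{q/w})^k\le\tau$. The class*

$$\{x\mapsto Tg(sx+z):\ 0\le g\le R,\ z\in\mathbb R^d\}$$

*has a $(\tau,q)$-net of log-size at most $(d+1)^{k-1}\ln(6eRq^{k/2}/\tau)$.*

*Proof.* Each member is $T_\theta\tilde g$, where

$$\tilde g(y)=g\big(rz+\sqrt{r^2s^2+w}\,y\big),\qquad \theta=\frac{rs}{\sqrt{r^2s^2+w}}\le\frac{rs}{\sqrt w}.$$

Let $P$ be the part of $T_\theta\tilde g$ of degree below $k$. The hypothesis gives $\theta\sqrt q<1$, so (F3) yields

$$\|T_\theta\tilde g-P\|_q\le R(\theta\sqrt q)^k\le\tau/(2e).$$

The polynomial $P$ lies in the $L^2$ ball of radius $R$ in a space of dimension at most $(d+1)^{k-1}$. By the volume bound, this ball has a net of the stated size at mesh $\tau/(2eq^{k/2})$. By (F3), the nearest net point is within $\tau/(2e)$ of $P$ in $L^q$. Markov's inequality finishes the proof. □

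For the last two lemmas, let $M$ be a discrete randomized function of $Y_1,\dots,Y_m$. Set $X_1=Y_J$. For $t'<t$, obtain $X_{t'}$ from $X_t$ by applying fresh Gaussian noise with correlation $t'/t$. Let $\iota_t$ be the log-density of $(M,X_t)$ relative to $P_M\otimes\gamma$, and let $H_2$ denote binary entropy.

**Lemma 6 (One noise interval).** *Let $(t'/t,\lambda,R,k)$ be admissible, with $\Xi$ as in (1). Let $\beta\ge0$ and $G=\{\iota_t\le\beta\}$, and suppose $\mathbb P(G^c)\le\pi\le1/2$. Then any tests $h_M:\mathbb R^d\to[0,R]$ satisfy*

$$\mathbb E\big[h_M(X_{t'})-\ln\mathbb E_\gamma e^{h_M}\,\big|\,G\big]\le\frac{2\beta+6}\lambda+\frac{2\Xi}m+2H_2(\pi).$$

*Proof.* Write $P'$ for the law conditioned on $G$, and $\nu_M$ for the law of $X_t$ given $M$ under $P'$. The density of $P'_{M,X_t}$ relative to $P_M\otimes\gamma$ is at most $2e^\beta$. The chain rule therefore gives $\mathbb E'D(\nu_M)\le\beta+\ln2$.

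The left side of the claim is $\mathbb E'\mathcal V_{\nu_M}(h_M)$. Let $S=\hat h_M$ be the replacement from Theorem 3, whose proof uses only Lemmas 3–5. Passing to $S$ loses at most $(2\beta+6)/\lambda$. By (F1),

$$\mathbb E'\mathcal V_{\nu_M}(S)\le\mathrm{KL}\big(P'_{S,X_{t'}}\,\|\,P_S\otimes\gamma\big).$$

Average this divergence with the analogous one conditioned on $G^c$, using weights $\mathbb P(G)$ and $\mathbb P(G^c)$. The average equals

$$I(S;X_{t'})+I(\mathbf 1_G;S,X_{t'}).$$

By Lemma 1 and data processing, this is at most $\Xi/m+H_2(\pi)$. Divide by $\mathbb P(G)\ge1/2$. □

Given $\delta\in(0,1)$, fix $\pi_0\in(0,\delta/4]$ with $2H_2(\pi_0)\le\delta^2/8$.

**Lemma 7 (Halving and finishing).** *Suppose $\mathbb P(\iota_t>\beta)\le\pi\le\pi_0$, with $\beta\ge2$.*

*(i) If $\lambda\ge6$ and $(t'/t,\lambda,\beta/2,k)$ is admissible with $\Xi\le m$, then*

$$\mathbb P(\iota_{t'}>\beta/2)\le\pi+4/\lambda+11/\beta .$$

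*(ii) Put $\lambda=8(2\beta+6)/\delta^2$. If $(t'/t,\lambda,1,k)$ is admissible with $\Xi\le\delta^2m/16$, then the law of $(M,X_{t'})$ is at total variation distance less than $\delta$ from $P_M\otimes\gamma$.*

*Proof.* For (i), take $R=\beta/2$ and $h_M=R\,\mathbf 1\{\iota_{t'}>R\}$. For each value of $M$, Markov's inequality gives $\gamma\{\iota_{t'}>R\}\le e^{-R}$. Thus $\mathbb E_\gamma e^{h_M}\le2$, and Lemma 6 yields

$$R\,\mathbb P(\iota_{t'}>R\mid G)\le2\beta/\lambda+3+3\ln2 .$$

Divide by $R$ and add $\mathbb P(G^c)$.

For (ii), suppose that indicators $f_M$ satisfy $\mathbb E[f_M(X_{t'})-\mathbb E_\gamma f_M]\ge\delta$. Given $G$, this advantage is at least $3\delta/4$. Take $h_M=\delta f_M$. Hoeffding's lemma gives $\ln\mathbb E_\gamma e^{h_M}\le\delta\,\mathbb E_\gamma f_M+\delta^2/8$. The left side of Lemma 6 is then at least $5\delta^2/8$, while its right side is at most $3\delta^2/8$. This is a contradiction. □

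## C Proofs

### C.1 Proof for Proposition 1

Work in $\mathrm{span}(e_1,e_2)\oplus\mathbb R^d$. Put

$$A_0=1+\alpha+\tfrac45(1-\alpha),\qquad B_0=\tfrac35(1-\alpha),\qquad \eta=\tfrac35+\tfrac{2\rho B_0}{5A_0}.$$

Since $0<B_0/A_0\le1/3$, we have $3/5<\eta<4/5$. Let $q=e_1$, and take the memories

$$z_0=\tfrac45e_1+\tfrac35\tfrac X{|X|},\qquad v_\pm=\eta e_1\pm\sqrt{1-\eta^2}\,e_2,\qquad y_j=\tfrac35e_1+\tfrac45\tfrac{Y_j}{|Y_j|}.$$

Declare $y_J$ relevant. The initial scores are constant, and Familiarity returns $\{z_0,v_+,v_-\}$.

The updated query is proportional to $A_0e_1+B_0X/|X|$. Under it, $y_j$ outranks $v_\pm$ exactly when the cosine of $X$ and $Y_j$ exceeds $\rho/2$. Apply Lemma 2 with $t=\rho/4$. With probability $1-o(1)$, only $y_J$ passes this threshold when $W=1$, and no candidate passes when $W=0$.

On this event the loss of Familiarity minus that of Recollection is $W-\Delta$, and the full geometry determines $W$. Losses are bounded, so the complementary event contributes $o(1)$. □

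### C.2 Proof for Theorem 1

*Lower bounds.* Let the advantage be $\mathbb P(\mathrm R\mid W=1)-\mathbb P(\mathrm R\mid W=0)$. Since $\mathrm{Reg}\ge g_c(1-\text{advantage})$, the advantage is at least $2\delta:=1-\varepsilon/g_c$.

Suppose the expected length is at most $bm$. Averaged over seeds, the advantage minus $\delta\cdot\text{length}/(bm)$ is at least $\delta$. Hence some seed has advantage at least $\delta$ and expected length at most $bm/\delta$. Fix that seed and let $M$ be the cache. Lemma 1 gives $I(M;Y_J)\le(b/\delta)\ln2$, and Theorem 2 applies.

*Upper bound.* Set $\mu=2\sqrt{(\ln m)/d}\le\rho/2$ and $\rho_-=\rho-d^{-1/4}$. By Lemma 2, the normalized vectors satisfy the promise of Section 6 for $(\rho_-,\mu)$, with answer $W$, with probability $1-o(1)$. Proposition 2(i) gives $b^\star=O(\ln m)$.

If $\rho^{-2\kappa}<\ln m$, then $\kappa=O(\ln\ln m)$ and $\ln(d+1)\ge c\ln m/\ln\ln m$. For $k=\lceil\kappa\rceil+1$,

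$$m(\mu/\rho_-)^{2k}\le\frac{(C\ln m)^k}{d+1}\longrightarrow0,\qquad \rho_-^{-2k}=O(\rho^{-2\kappa}).$$

Proposition 2(ii) gives $b^\star=O(\rho^{-2\kappa})$. □

### C.3 Proof for Theorem 2

Write $\mathcal I=I(M;Y_J)$ and $L=\ln m$. Pinsker's inequality gives $\mathcal I\ge2\delta^2$. The negative part of $\iota_1$ has mean at most $1/e$, so

$$\mathbb P(\iota_1>\beta)\le(\mathcal I+1)/\beta . \tag{4}$$

*First bound.* Let $k=\lfloor\ln\Psi/\ln\rho^{-2}\rfloor\le\kappa$. If $k=0$, then $\Psi$ is bounded and Pinsker's inequality suffices.

Otherwise take $\beta=(\mathcal I+1)/\pi_0$ and $\lambda$ as in Lemma 7(ii), so that $\lambda\le C\mathcal I$. We may assume $\lambda\le\Psi$. For the parameters $(\rho,\lambda,1,k)$ we then have $\ell\le C\ln^2(e\Psi)$. By Lemma 7(ii), with $t=1$ and $t'=\rho$, there are two possibilities.

- The parameters are inadmissible. Then $16e\lambda\ell^2>\rho^{-2k}\ge\rho^2\Psi$.
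- They are admissible and $\Xi>\delta^2m/16$. Since $(d+1)^{k-1}\le m^{1-1/k}$, this gives $C\lambda\ell^3\ge L/k\ge\Psi/k$.

In both cases $\lambda\ge c\Psi/\ln^7(e\Psi)$, as required.

*Second bound.* We first halve the information repeatedly over short noise intervals, and then apply Lemma 7(ii). Put

$$\tilde\rho=\rho^{(1+\zeta/2)/(1+\zeta)},\qquad \rho_1=\rho/\tilde\rho\in(0,1),\qquad k=\lceil\ln L/\ln\tilde\rho^{-2}\rceil .$$

Then $k=\Theta(\ln L)$ and $\tilde\rho^{2k}\le1/L$. The hypothesis on $\kappa$ gives $k-1\le\kappa/(1+\zeta/2)$. Hence $(d+1)^{k-1}\le m^{1-\theta}$, where $\theta=\zeta/(2+\zeta)$.

Let $\beta_0=c_1L$, with a small constant $c_1$ chosen below. Suppose for contradiction that $\mathcal I+1\le\pi_0\beta_0/2$. By (4), $\mathbb P(\iota_1>\beta_0)\le\pi_0/2$. Define

$$\beta_i=2^{-i}\beta_0,\qquad \lambda_i=32i^2/\pi_0,\qquad r_i=\rho_1^{1/(2i^2)},\qquad t_i=r_1\cdots r_i\ge\rho_1 ,$$

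with $t_0=1$. Let $i_*=O(\ln\ln L)$ be the first index with $\beta_{i_*}\le L/\ln^7L$.

For $i\le i_*$, consider the parameters $(r_i,\lambda_i,\beta_i,k)$. They have $w\ge c/i^2$ and $\ell\le C\ln^2L$. They are admissible for large $m$, because $r_i^{2k}\le\exp(-c\ln L/i_*^2)$ is smaller than every fixed negative power of $\ln L$. Furthermore,

$$Q\le\lambda_i^3\beta_iw^{-10}\le Ci^{26}2^{-i}\beta_0\le Cc_1L .$$

Choosing $c_1$ small therefore ensures $\Xi\le m^{1-\theta/2}$.

Apply Lemma 7(i) successively. Since $\sum_i4/\lambda_i\le\pi_0/4$ and $\sum_{i\le i_*}11/\beta_{i-1}=o(1)$, its probability hypothesis holds at every step. We obtain

$$\mathbb P(\iota_{t_{i_*}}>\beta_{i_*})\le\pi_0 .$$

The remaining interval, from $t_{i_*}$ to $\rho$, has ratio $r\le\tilde\rho$. In Lemma 7(ii) we now have $\lambda\le CL/\ln^7L$ and $\ell\le C\ln^2L$. Consequently,

$$\lambda\ell^2r^{2k}\le C/\ln^3L,\qquad Q\le\lambda\ell^3\le CL/\ln L .$$

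The parameters are admissible and $\Xi=o(m)$. Lemma 7(ii) contradicts the assumed total variation distance. Thus $\mathcal I+1>\pi_0c_1L/2$.

All choices in this proof are uniform for $\rho$ in a compact subset of $(0,1)$. □

### C.4 Proof for Theorem 3

Write $T=T_r$. Constants $C$ in this proof are absolute and independent of $C_0\ge1$. We repeatedly use $\ln(\lambda R)\le\ell$.

**Step 1: the chain.** Put $\lambda_j=2\lambda j^2$ and $h_{\ell+2}=h$. For $j=\ell+1,\dots,1$, obtain $h_j$ from $h_{j+1}$ by Lemma 3 with parameter $\lambda_j$. Thus

$$h_j=\operatorname{clip}\big(a^{(j)}+\ln Te^{u_j}\big),\qquad u_j=\lambda_j(Th_{j+1}-Th_j). \tag{5}$$

Since $\sum_j1/\lambda_j\le1/\lambda$,

$$\mathcal V_\nu(h_1)\ge\mathcal V_\nu(h)-D(\nu)/\lambda . \tag{6}$$

For $i\le j\le\ell$, both $h_i$ and $h_{i+1}$ are outputs of Lemma 3. Hence

$$|u_i|\le\lambda_jR,\qquad \operatorname{Lip}(u_i)^2\le16\lambda_j^2\lambda_{j+1}R/w\le512\lambda^3j^6R/w . \tag{7}$$

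**Step 2: classes and parameters.** For $j\le\ell$, put $s_j=r^{2(j-1)}$. Let $\mathcal G_j$ consist of all functions

$$x\mapsto h_i(s_jx+z),\qquad i\le j,\quad z\in\mathbb R^d,$$

over all initial tests $h$. We will construct a $(\tau_j,B_j)$-net $\mathcal N_j$ for $\mathcal G_j$.

Start with $\tau_1=1/\lambda$ and $B_1=2\lambda R$. For $j\le\ell$, define

$$\begin{aligned}
\tau_{j+1}&=\tau_j/(8\lambda_j),\\
\sigma_j^2&=512\lambda^3j^6Rs_j^2/w,\\
E_j&=\min\{8j^2\sigma_j^2,\ 8\lambda_jR\},\\
N_j&=\big\lceil512j^2\tau_j^{-2}\exp\big(E_j+(B_j+2)/j^2\big)\big\rceil,\\
N_j'&=\big\lceil R^2\tau_{j+1}^{-2}\big(B_j+\ln(12N_j)\big)\big\rceil,\\
B_{j+1}&=B_j+\ln(6N_jN_j').
\end{aligned}$$

We have $\tau_{\ell+1}\ge\lambda^{-1}(16\lambda\ell^2)^{-\ell}$, so $\ln(R/\tau_{\ell+1})\le C\ell^2$. Using $\ln y\le y/j^2+2\ln j$, we get

$$\ln N_j\le E_j+B_j/j^2+C\ell^2,\qquad \ln N_j'\le(B_j+\ln N_j)/j^2+C\ell^2 .$$

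It follows that

$$B_{j+1}\le(1+3/j^2)B_j+2E_j+C\ell^2 .$$

The second term in the definition of $E_j$ gives $\sum_jE_j\le C\lambda R\ell^3$. The first gives $\sum_jE_j\le C\lambda^3Rw^{-10}$, because $\sum_jj^8(1-w)^{j-1}\le8!\,w^{-9}$. Hence $\sum_jE_j\le CQ$. Since $\prod_j(1+3/j^2)$ converges,

$$q:=B_{\ell+1}\le C(Q+\ell^3)\le C\lambda R\ell^3 . \tag{8}$$

**Step 3: the leaves.** We apply Lemma 5 with $s=rs_\ell$ and $\tau=\tau_{\ell+1}$. Here $rs=r^{2\ell}$, so its hypothesis follows from

$$2e\lambda R\,(q/w)^{k/2}\,(16\lambda\ell^2r^{2k})^\ell\le1 .$$

By admissibility, it suffices that

$$\ell\ge\ln(2e\lambda R)+\tfrac k2\ln(q/w).$$

By (8), the right side is at most $C(1+\ln C_0)\,k\ln(k\lambda R/w)$. The inequality therefore holds when $C_0$ is a sufficiently large absolute constant.

We obtain a $(\tau_{\ell+1},B_{\ell+1})$-net $\mathcal N_{\ell+1}$ for all functions $x\mapsto Tg(rs_\ell x+z)$ with $0\le g\le R$. Its size satisfies

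$$\ln|\mathcal N_{\ell+1}|\le C\ell^2(d+1)^{k-1}. \tag{9}$$

**Step 4: one level of the circuit.** Suppose $\mathcal N_{j+1}$ is available, and take a member $x\mapsto h_i(s_jx+z)$ of $\mathcal G_j$. By (5), it equals

$$\operatorname{clip}\big(a^{(i)}+\ln\mathbb E_{\xi\sim\gamma}e^{G_\xi(x)}\big),\qquad G_\xi(x)=u_i(rs_jx+rz+\sqrt w\,\xi).$$

By (7), $G_\xi$ is bounded by $\lambda_jR$ and is $\sigma_j$-Lipschitz. We make three replacements.

*(a) Sample the exponential average.* Apply Lemma 4 with $p=2j^2$, $\tau=\tau_j/4$, and $B=B_j+2$. This replaces the average by $N_j$ weighted terms. The error is at most $\tau_j/4$ outside measure $e^{-B_j}/3$.

*(b) Round the weights.* Absorb $a^{(i)}$ into the $N_j$ additive constants in the exponents. These constants then lie in $[-4\lambda_jR,4\lambda_jR]$. Round them to multiples of $\tau_j/4$.

*(c) Replace the inner averages.* The sampled terms involve $2N_j$ functions of the form $x\mapsto Th_{i'}(rs_jx+z')$, with $i'\le j+1$. If $j=\ell$, replace each directly by its representative in $\mathcal N_{\ell+1}$.

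If $j<\ell$, each such function is an average of members of $\mathcal G_{j+1}$. By Hoeffding's inequality and Fubini's theorem, some average of $N_j'$ members is within $\tau_{j+1}$ of it outside measure $e^{-B_j}/(6N_j)$. Replace these members by their representatives in $\mathcal N_{j+1}$.

Clipping and the map $v\mapsto\ln(N^{-1}\sum_te^{v_t})$ are 1-Lipschitz for the supremum norm. The total error is therefore at most

$$\tau_j/4+\tau_j/4+4\lambda_j\tau_{j+1}=\tau_j .$$

The exceptional set has measure at most

$$\tfrac13e^{-B_j}+\tfrac13e^{-B_j}+2N_jN_j'e^{-B_{j+1}}=e^{-B_j}.$$

The resulting function is specified by $i$, the rounded constants, and at most $2N_jN_j'$ members of $\mathcal N_{j+1}$. The translations and samples need not be recorded, since they enter only through these data.

Let $\mathcal N_j$ be the set of all functions with such a specification. Then

$$\ln|\mathcal N_j|\le2N_jN_j'\ln|\mathcal N_{j+1}|+N_j\ln(40\lambda_jR/\tau_j)+\ln j .$$

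We have $\prod_j2N_jN_j'\le e^q$. Iterating the last bound and using (9) gives

$$\ln|\mathcal N_1|\le C\ell^3e^q(d+1)^{k-1}.$$

By (8), the family $\mathcal F=\mathcal N_1$ satisfies (1). Its members take values in $[0,R]$ because of the final clipping.

**Step 5: the value.** Choose $\hat h\in\mathcal F$ within $1/\lambda$ of $h_1$ outside a set $E$ with $\gamma(E)\le e^{-2\lambda R}$. Since $\mathbb Ee^{h_1}\ge1$,

$$\ln\mathbb Ee^{\hat h}\le\ln\big(e^{1/\lambda}\mathbb Ee^{h_1}+e^{R-2\lambda R}\big)\le\ln\mathbb Ee^{h_1}+2/\lambda .$$

By (F1) and $D(T\nu)\le D(\nu)$, we have $(T\nu)(E)\le(D(\nu)+1)/(2\lambda R)$. Thus

$$\mathcal V_\nu(\hat h)\ge\mathcal V_\nu(h_1)-\frac3\lambda-\frac{D(\nu)+1}{2\lambda}.$$

Together with (6), this proves (2). □

### C.5 Proof for Proposition 2

*(i)* Store the signs of each $z_j$ against $O((\rho-\mu)^{-2}\ln(n/\varepsilon))$ shared Gaussian vectors. The signs of $x$ and $z_j$ disagree with probability equal to their angle divided by $\pi$. Hoeffding's inequality and a union bound estimate all angles, and hence all cosines, to the required accuracy.

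*(ii)* Put $\tau=\rho^k/100$ and $N_0=\lceil10n/\tau^2\rceil$.

We first recall the variance of TensorSketch. An order-$k$ sketch $S_1$ with $N_1$ buckets sends coordinate $i=(i_1,\dots,i_k)$ to bucket $\sum_lf_l(i_l)\bmod N_1$, with sign $s(i)=\prod_ls_l(i_l)$. The hashes and signs are independent and uniform. The sketch preserves inner products in expectation.

Distinct coordinates collide with probability $1/N_1$, and all moments of the signs are nonnegative. Writing $\bar a,\bar b$ for entrywise absolute values, we get

$$\operatorname{Var}\langle S_1a,S_1b\rangle\le N_1^{-1}\,\mathbb E\langle\bar a,s\rangle^2\langle\bar b,s\rangle^2\le3^k|a|^2|b|^2/N_1 .$$

The last step applies the fourth-moment Khintchine inequality in each tensor factor.

Take $N_1=4^kN_0$, and follow $S_1$ by an independent order-one sketch with $N_0$ buckets. The composite $S$ is unbiased. Since $\mathbb E|S_1a|^4\le2|a|^4$, the variance of $\langle Sa,Sb\rangle$ is at most $7|a|^2|b|^2/N_0$.

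Draw shared independent signs $\epsilon_j$, and put $v=\sum_j\epsilon_jz_j^{\otimes k}$, so that $\mathbb E|v|^2=n$. Round the coordinates of $Sv$ independently and without bias to adjacent multiples of $\tau$. Call the result $\hat v$.

A signed unary code for $\hat v$ has expected length at most $2N_0+\sqrt{N_0n}/\tau\le3N_0$. Abort the trial if the length exceeds $100N_0$, which has probability at most $0.03$.

The router computes

$$U=\langle\hat v,Sx^{\otimes k}\rangle-\sum_{j\in\mathcal S}\epsilon_j\langle x,z_j\rangle^k .$$

Let $U_0=\sum_{j\notin\mathcal S}\epsilon_j\langle x,z_j\rangle^k$. Then

$$\mathbb E(U-U_0)^2\le7n/N_0+\tau^2/4\le\tau^2 .$$

The trial votes for Recollection if it was not aborted and $|U|>10\tau$.

In the negative case, $\mathbb EU_0^2\le n\mu^{2k}\le\tau^2$, so the vote has probability at most $0.04$. In the positive case, $\mathbb EU_0^2\ge10^4\tau^2$ and $\mathbb EU_0^4\le3(\mathbb EU_0^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|U_0|>20\tau)>0.3$. The vote then has probability at least $0.3-0.01-0.03=0.26$.

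Use $O(\ln(1/\varepsilon))$ independent trials, and threshold the fraction of votes at $0.15$. The vector $S_1x^{\otimes k}$ is a cyclic convolution of $k$ order-one sketches of $x$, so the fast Fourier transform gives the stated time. □

### C.6 Proof for Theorem 4

*(i) Upper bound.* Proposition 2(i) gives $O(\ln n)$. If $\rho^{-2\kappa}<\ln n$, take $k=\lceil\kappa\rceil+1$. Then $\mu^2=n^{-1/\kappa}$ with $\kappa=O(\ln\ln n)$, so

$$n(\mu/\rho)^{2k}\le\mu^2\rho^{-2k}\le C\mu^2\ln n\longrightarrow0 .$$

Proposition 2(ii) gives $O(\rho^{-2\kappa})$.

*Lower bounds.* Use a Gaussian pool with

$$m=n,\qquad d=\lceil4\mu^{-2}\ln n\rceil,\qquad\text{and correlation }\rho_+=\rho+d^{-1/4}.$$

By Lemma 2, a valid cache for its normalized vectors has advantage at least $1-2\varepsilon-o(1)$. Fix a seed that attains this advantage.

Put $\kappa_d=\ln n/\ln(d+1)$ and

$$\kappa'=\min\{\kappa,\ (1+\zeta)\ln\ln n/\ln\rho^{-2}\}.$$

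Since $1/\kappa_d\le1/\kappa+O(\ln\ln n/\ln n)$, we have $\kappa_d\ge\kappa'-o(1)$. Also $\kappa'd^{-1/4}\to0$. Therefore

$$\rho_+^{-2\kappa_d}\ge(1-o(1))\min\{\rho^{-2\kappa},(\ln n)^{1+\zeta}\}.$$

Lemma 1 and Theorem 2, applied with $\zeta/2$, give both lower bounds.

*(ii)* The upper bound is Proposition 2(i). For the lower bound, use a Gaussian pool with $m=n$, $d=\lceil16\rho^{-2}\ln n\rceil$, and correlation $2\rho$. Lemma 2 with $t=\rho$ again gives advantage at least $1-2\varepsilon-o(1)$. Fix a seed that attains it.

Let $Y_j'$ be independently generated copies of $Y_j$ at correlation $4\rho$. Generate the cue from $Y_J'$ at correlation $1/2$. The cache $M$ can be viewed as a randomized function of the independent standard Gaussians $Y_j'$.

The assumed range of $\rho$ gives

$$\ln(d+1)\le(\tfrac12+o(1))\ln n/\ln\ln n,$$

so $4^{\ln n/\ln(d+1)}\ge(\ln n)^2$. Theorem 2 at correlation $1/2$ yields $I(M;Y_J')\ge c\ln n$. By (F3),

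$$I(M;Y_J')\le16\rho^2I(M;Y_J).$$

Lemma 1 now shows that the cache uses at least $c\rho^{-2}\ln n$ bits per memory. □
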